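# The Best Success Rate of Turn-Based Cross-Chain Swaps: Sharp Asymptotics under Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational agents abandon a cross-chain swap when the price moves against them. Collateral and floating exchange rates help in particular protocols, and we ask how much any protocol can achieve. Two risk-neutral agents make public, alternating moves $0,\dots,N$, a time $\tau$ apart, and each may decline to take part. The price follows a geometric Brownian motion with volatility $\sigma$, where $\sigma\sqrt\tau\le1$, and contracts cannot observe it. Strategies are found by backward induction and depend on the ledger history and the current price. Let $\alpha$ be the joint success premium and $g=\alpha/(\sigma\sqrt\tau)$. Collateral is unlimited in the volatile token and at most $Q$ times the principal in the numéraire. Without fees, for $N\ge3$ and $g+Q\le1$, the least failure rate over all protocols is
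$$\big(1+O(\sqrt{g+Q})\big)\operatorname{erf}\Big(\frac1{g\sqrt{2N}}\Big),$$
uniformly in $N$. For any fixed parameters it is $\Theta(N^{-1/2})$. The matching protocol decides the swap from a running score of the agents' price quotes, and truthful quoting is its unique equilibrium outcome. When moves carry a fee, and the premium and total fees are small relative to $\sigma\sqrt\tau$, the least loss of a worthwhile swap follows a cube-root law.

## I. Introduction

### A. Background

In a swap with hash time lock contracts (HTLCs) [2], [3], Alice locks Token$_a$ on one chain and Bob then locks Token$_b$ on another. Alice completes the exchange by revealing a secret. The locks prevent theft, but they do not make anyone finish.

Xu, Ackerer and Dubovitskaya [1] modelled this as a game. The price moves between decisions, and each agent earns a *success premium* if the swap completes. They showed by backward induction that either agent may withdraw. They also found numerically that two changes raise the *success rate*: collateral administered by a trusted Oracle, and an exchange rate that adjusts during the swap. They left open the design of collateral without a trusted party.

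A designer has many more options than these. A protocol can add rounds, split the amount, charge premiums, run lotteries, and compute the rate from the agents' messages. How high can the success rate be pushed, and by which protocol?

### B. Contributions

We answer this question for protocols with public, alternating moves and voluntary entry, whose contracts cannot observe the price. As in [1], agents are risk neutral and use backward induction. Their strategies may depend on the ledger history and the current price. In this summary, moves are equally spaced, $N\ge3$ and $\sigma\sqrt\tau\le1$.

1. **A bound for all protocols (Theorem 1).** Without fees, the failure rate is at least $(1-O(\sqrt{g+Q}))\operatorname{erf}(1/(g\sqrt{2N}))$. It is also $\Omega(N^{-1/2})$ for every fixed premium and collateral limit. Both bounds hold even with an Oracle that sees both chains.

2. **A matching protocol (Theorem 2).** An explicit protocol has failure rate at most $\operatorname{erf}((1+3g)/(g\sqrt{2N}))$ at every initial price. Its side payments are unbounded. For a given initial price, protocols with bounded deposits come arbitrarily close (Proposition 1).

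3. **The number of rounds (Corollary 1).** When $g$, $Q$ and the target failure rate $f$ are small,
$$N\sim\frac{2\sigma^2\tau}{\pi\alpha^2f^2}$$
rounds are necessary and sufficient. In contrast, retrying an HTLC needs exponentially many attempts in $1/g^2$, in any equilibrium whose continuation values do not depend on the price or the past (Proposition 2).

4. **Fees (Proposition 3).** With a fee $\delta$ per move, the least loss is of order $(\delta\sigma^2\tau)^{1/3}$, and we determine the constant within a factor of 1.25. This requires a premium large enough to cover the loss, with the premium and total fees small relative to $\sigma\sqrt\tau$.

## II. Related work

The closest work is [1]. Mazumdar [7] extended its model to delays and malicious agents, and Dubovitskaya et al. [9] studied packetized payments. These papers evaluate the success rate of specific protocols. We know of no earlier bound on it over all protocols.

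Han et al. [4] valued the initiator's right to withdraw as an option and proposed a premium for it. Xue and Herlihy [5] protected both agents with premiums that can be built up over several rounds. Later protocols need fewer transactions [6], [8]. Their aim is to compensate an agent whose counterparty leaves, whereas we ask how often a rational counterparty must leave.

In economics, Copeland and Galai [10] treated quotes as free options, and Avery and Zemsky [11] showed that the option value of offers can delay bargaining. Myerson and Satterthwaite [12] and Samuelson [13] bounded trade over all mechanisms under private information. Our agents have no private information. The friction is that each acts on a newer price than the previous mover did.

We borrow several tools. Lemma 1 uses the envelope argument of Milgrom and Segal [14], which Segal and Whinston [15] applied to observable but unverifiable states. The incentive check in Theorem 2 is an integral monotonicity argument, as in Pavan, Segal and Toikka [16]. Our score has the form of Page's CUSUM statistic [17]. The idea of cheapening incentives by pooling many decisions appears in Radner [18] and in Jackson and Sonnenschein [19].

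## III. A game-theoretic analysis

### A. Basic setup

Alice ($\mathcal A$) wants to sell one unit of Token$_a$ to Bob ($\mathcal B$) for Token$_b$. We assume the following.

1. Token$_a$ is the numéraire. The price $P$ of Token$_b$ satisfies $dP=\sigma P\,dW$ for a Wiener process $W$. Both agents observe $P$, and contracts do not. A drift can be absorbed by using the expected price at a common valuation date.

2. An outcome consists of the fraction $x\in[0,1]$ of Alice's unit that is delivered, the net amount $y\in\mathbb R$ of Token$_b$ that Bob pays Alice, and further net outlays $w^{\mathcal A},w^{\mathcal B}$ in Token$_a$.

3. The agents maximize the expectations of
$$u^{\mathcal A}=yP-x-w^{\mathcal A},\qquad u^{\mathcal B}=(1+\alpha)x-yP-w^{\mathcal B},$$
where $P$ is the final price and $\alpha>0$ is the joint success premium.

4. For constants $F,Q\ge0$,
$$0\le w^{\mathcal A}+w^{\mathcal B}\le F,\qquad w^{\mathcal A},w^{\mathcal B}\ge-Q(1-x).$$
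Thus at most $F$ is spent on fees or burned, and an agent collects at most $Q$ in Token$_a$ collateral when the swap fails. Since $y$ is unrestricted, so is collateral in Token$_b$.

5. All parameters are common knowledge.

With $w^{\mathcal A}=w^{\mathcal B}=0$, these are the undiscounted utilities of [1], net of the value of not trading. To see this, take $1+\alpha=(1+\alpha^{\mathcal A})(1+\alpha^{\mathcal B})$, and multiply both the Token$_b$ amount and Bob's utility by $1+\alpha^{\mathcal A}$.

Let $q=x-(w^{\mathcal A}+w^{\mathcal B})/\alpha$, so that $u^{\mathcal A}+u^{\mathcal B}=\alpha q$. The *success rate* and the *loss* are
$$\mathit{SR}=\mathbb E[x],\qquad L=1-\mathbb E[q].$$
The loss is the share of the premium that is not realized. When $F=0$, it is the failure rate $1-\mathit{SR}$.

### B. Decision timeline

A *protocol* has moves $t=0,\dots,N$. Alice makes the even moves and Bob the odd ones. Each move is a public choice from an arbitrary set, after which the contracts may toss public coins independent of the price. The outcome is any measurable function of the *transcript* of actions and coins. The protocol may depend on all parameters, including the initial price.

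Entry is voluntary. At their first move, each agent can *stay out*, which forces $x=y=0$ and costs that agent nothing.

An *equilibrium* is a pair of measurable, possibly mixed strategies that depend on the transcript and the current price. At every transcript and price, utilities must be integrable and the mover must use only optimal actions. This is backward induction with ties broken without reference to past prices.

The basic and floating-rate games of [1], without discounting, have $N=2$, because Bob's final claim is automatic. Our definition also allows the Oracle of [1], since the outcome may depend on events on both chains.

Let $\tau_t$ be the time between moves $t-1$ and $t$. We assume throughout that $s_t=\sigma\sqrt{\tau_t}$ lies in $(0,1]$. The log price at move $t$ is
$$\ell_t=\ell_{t-1}-s_t^2/2+s_t\xi_t,$$
with independent standard normal $\xi_t$. We write $\mathbb E_t$ for expectation given everything up to and including the action at move $t$.

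**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\epsilon_t=(-1)^t$ | $+1$ at Alice's moves, $-1$ at Bob's |
| $\eta_t=\epsilon_t\xi_t$ | price shock in the mover's favour |
| $g_t=\alpha/s_t$ | premium relative to one round's volatility |
| $s=\min_t s_t,\quad g=\alpha/s$ | their extreme values |
| $Z_t=\sum_{k>t}g_k\eta_k$ | weighted sum of the remaining shocks |
| $\kappa,\ \kappa_1$ | standard deviations of $Z_0$ and $Z_1$ |
| $\beta=\alpha+F,\quad\gamma=\beta/s+Q$ | error parameters |
| $\xi,\ \varphi,\ \bar\Phi$ | a standard normal variable, its density and its upper tail |

With equal spacing, $\kappa=g\sqrt N$.

### C. Backward induction

Fix a protocol and an equilibrium. Put $C^{\mathcal A}=x+w^{\mathcal A}$ and $C^{\mathcal B}=C^{\mathcal A}+\alpha q$, so that
$$u^{\mathcal A}=yP-C^{\mathcal A},\qquad u^{\mathcal B}=C^{\mathcal B}-yP.$$
Let $C_t$ be $C^{\mathcal A}$ for even $t$ and $C^{\mathcal B}$ for odd $t$. Then $C_{t-1}=C_t+\epsilon_t\alpha q$.

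For a given transcript, let $V_t(\ell)$ and $U_t(\ell)$ be the mover's expected utility just before and just after move $t$, at log price $\ell$. We study them through the operator
$$\mathcal D_t=\epsilon_t\Big(\frac{\partial}{\partial\ell}-1\Big).$$
It annihilates the value of any fixed Token$_b$ payment. This is why unlimited Token$_b$ collateral drops out of the analysis.

**Lemma 1.** *At every transcript, $U_t$ is continuously differentiable and*
$$\mathcal D_tU_t=D_t:=\mathbb E_t[C_t-qZ_t].\tag{1}$$
*The function $V_t$ is locally Lipschitz. Wherever it is differentiable, $\mathcal D_tV_t=D_t$ for every optimal action.*

*Proof.* We use downward induction. Up to averaging over the last coin, $U_N=\epsilon_N(ye^\ell-C_N)$, which gives (1) for $t=N$.

Suppose (1) holds at $t$. Since $C_t$ and $q$ are bounded, $D_t$ is bounded uniformly over transcripts and prices. The derivative of $e^{-\ell}U_t$ is $\epsilon_te^{-\ell}D_t$, so these functions are locally Lipschitz uniformly over actions. Their maximum $e^{-\ell}V_t$ is therefore locally Lipschitz. If an action is optimal at $\ell$, then $V_t-U_t$ has a minimum there, and the derivatives agree when they exist.

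The two utilities sum to $\alpha q$, so
$$U_{t-1}=\alpha\,\mathbb E_{t-1}[q]-\mathbb E_{t-1}[V_t(\ell_t)].$$
Given the transcript, later play depends on $\ell_{t-1}$ only through $\ell_t$. Differentiating the Gaussian density gives
$$\partial_\ell\,\mathbb E_{t-1}[q]=\mathbb E_{t-1}[q\xi_t]/s_t.$$
The bound on $D_t$ lets us pass $\mathcal D_t$ through the second expectation. Since $\mathcal D_{t-1}=-\mathcal D_t$,
$$\mathcal D_{t-1}U_{t-1}=\mathbb E_{t-1}\big[-g_t\eta_tq+\epsilon_t\alpha q+D_t\big]=\mathbb E_{t-1}[C_{t-1}-qZ_{t-1}].$$
This is continuous in $\ell$ by Gaussian smoothing. ∎

The next lemma says that $D_t$ is nonnegative up to an error of order $\gamma$.

**Lemma 2.** *At every transcript and price, $D_t\ge-2\gamma$.*

*Proof.* For $t=N$ we have $C_N\ge-Q-F$, so let $t<N$. At any position in the game, define
$$\tilde U^{\mathcal A}(\ell)=e^{-\ell}(\mathbb E u^{\mathcal A}-Q),\qquad \tilde U^{\mathcal B}(\ell)=e^{-\ell}(\mathbb E u^{\mathcal B}+Q),$$
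where play continues from that position at log price $\ell$. We claim that
$$\tilde U^{\mathcal A}(\ell')+\tilde U^{\mathcal B}(\ell)\ge-Fe^{-\ell}\qquad\text{for all }\ell'\ge\ell.\tag{2}$$

At the end of the game, the left side is $(e^{-\ell}-e^{-\ell'})(C^{\mathcal A}+Q)+e^{-\ell}\alpha q$, so (2) holds. It passes backward through each kind of step.

- A coin averages the inequality.
- For a log price increment $\zeta$, apply it at $(\ell'+\zeta,\ell+\zeta)$, multiply by $e^\zeta$ and average.
- At Alice's move, she can play at $\ell'$ what she would play at $\ell$.
- At Bob's move, he can play at $\ell$ what he would play at $\ell'$.

Now consider the position just before move $t+1$. The function $m(\ell)=\inf_{\ell'\ge\ell}\tilde U^{\mathcal A}(\ell')$ is nondecreasing, and by (2),
$$-\tilde U^{\mathcal B}-Fe^{-\ell}\le m\le\tilde U^{\mathcal A}.$$
Also $\tilde U^{\mathcal A}+\tilde U^{\mathcal B}\le\alpha e^{-\ell}$. Hence both $\mathbb Eu^{\mathcal A}$ and $-\mathbb Eu^{\mathcal B}$ have the form $e^\ell m(\ell)+Q+\psi(\ell)$. The remainder $\psi$ lies in $[0,\beta]$ in the first case and in $[-\alpha,F]$ in the second.

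We obtain $\epsilon_tU_t$ by averaging one of these expressions over the coin and the price increment. Apply $\partial_\ell-1$ to the average. The first term contributes a nonnegative amount, since $m$ is nondecreasing. The second contributes $-Q$. The third contributes at least $-\beta/s-\beta$. The total is at least $-2\gamma$. ∎

### D. Success rate

We first relate the loss to $D_1$, and then bound $D_1$ using voluntary entry. Assume $N\ge2$. Let $L_1=1-\mathbb E_1[q]\ge0$, and define
$$j(u)=\mathbb P(|u+\kappa_1\xi|<1),\qquad J(a)=\int_0^aj(u)\,du.$$
Equivalently, $J(a)$ is the mean of $a+\kappa_1\xi$ clipped to $[-1,1]$.

**Lemma 3.** *For every $a>0$, at every transcript and price after move 1,*
$$(a+\alpha+Q)L_1+D_1-\alpha\ \ge\ J(a)-8\gamma\,\bar\Phi(a/\kappa_1).\tag{3}$$

*Proof.* Start a continuous process $Y$ at value $a$ at move 1. Between moves $t-1$ and $t$, let $dY=\epsilon_t\alpha(\sigma\tau_t)^{-1}dW$. This is a Brownian motion on a deterministic clock, and its values at the moves satisfy $Y_N=Y_t+Z_t$. Put $\Xi=qY_N-x$. By (1),
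$$\mathbb E_t\Xi=Y_t\,\mathbb E_t[q]-D_t+\mathbb E_t[C_t-x].\tag{4}$$
Since $C_1-x=w^{\mathcal A}+\alpha q\ge\alpha q-Q(1-q)$, we get
$$\mathbb E_1\Xi\ge a+\alpha-(a+\alpha+Q)L_1-D_1.\tag{5}$$
We bound $\mathbb E_1\Xi$ from above by separating two events.

*$Y$ hits zero.* This has probability $2\bar\Phi(a/\kappa_1)$. Let $T$ be the first move at or after the hitting time. Given the past at the hitting time, $Y_T$ is a centred Gaussian with standard deviation at most $g$. Moreover, $|q|\le\beta/\alpha$ and $C_T-x\le\gamma$. By (4) at $T$ and Lemma 2, the conditional mean of $\Xi$ is at most
$$g\beta/\alpha+2\gamma+\gamma\le4\gamma.$$

*$Y$ stays positive.* Then $\Xi\le x(Y_N-1)\le Y_N-\min(Y_N,1)$. On the first event, $Y_N$ is symmetric about zero by the reflection principle. So on this second event, $Y_N$ contributes $a$ to the expectation and $\min(Y_N,1)$ contributes $J(a)$.

Thus $\mathbb E_1\Xi\le a-J(a)+8\gamma\bar\Phi(a/\kappa_1)$. Combine this with (5). ∎

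**Lemma 4.** *Let $\rho\ge0$ be Lipschitz on $[-R,R']$, with $\rho(R')=0$ and $\rho-\rho'/s_1\le M\varphi$ for some $M\ge0$. Let $\chi=\rho/\varphi$ on this interval and $\chi=0$ elsewhere. Then $\mathbb E[\chi(\eta_1)D_1]\le M\alpha$.*

*Proof.* Bob can stay out, so $V_1\ge0$. Alice can stay out and the utilities sum to at most $\alpha$, so $\mathbb E V_1\le\alpha$. Fix the transcript before move 1 and view $V_1$ as a function of $\eta=\eta_1$. Lemma 1 gives $D_1=V_1+s_1^{-1}\partial_\eta V_1$ almost everywhere. Integration by parts gives
$$\int\rho D_1\,d\eta=-\frac{\rho(-R)V_1(-R)}{s_1}+\int V_1\Big(\rho-\frac{\rho'}{s_1}\Big)d\eta\le M\int V_1\varphi\,d\eta.$$
Average over the transcript. ∎

**Theorem 1.** *Every equilibrium of every protocol with $N\ge2$ satisfies the following.*

*(a) For an absolute constant $K$,*
$$L\ge(1-K\sqrt\gamma)\operatorname{erf}\Big(\frac1{\sqrt2\,\kappa}\Big).$$

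*(b) With equal spacing, $L\ge K'/\sqrt N$ for all $N\ge N_0$, where $K'>0$ and $N_0$ depend only on $\alpha,s,F,Q$.*

*Proof.* (a) We may assume $\gamma\le1/16$. Let $R=\sqrt{2\ln(1/\gamma)}$. Let $\chi$ equal 1 on $[-R,R]$, fall linearly to 0 on $[R,R+1]$, and vanish elsewhere. Then $\mathbb E\chi(\eta_1)\ge1-\gamma$. For $\rho=\chi\varphi$,
$$\rho-\rho'/s_1=\varphi\big(\chi+(\eta\chi-\chi')/s_1\big)\le\varphi\,(R+3)/s.$$
Multiply (3) by $\chi(\eta_1)$ and take expectations. Lemma 4, together with $L_1\ge0$ and $J\le1$, gives
$$(a+\gamma)L\ge J(a)-(R+8)\gamma.\tag{6}$$

Let $\bar\kappa=\max(1,\kappa_1)$. Since $j(0)=\operatorname{erf}(1/(\sqrt2\kappa_1))$ and erf is increasing and concave on $[0,\infty)$, we have $\bar\kappa j(0)\ge0.68$. We claim that
$$j(u)\ge j(0)(1-2u^2/\bar\kappa^2)\qquad(0\le u\le\bar\kappa/2).$$
If $\kappa_1\ge1$, symmetrizing the Gaussian density gives $j(u)\ge e^{-u^2/(2\kappa_1^2)}j(0)$, which suffices. If $\kappa_1<1$, the claim follows from $j(0)\ge0.68$, $j'(0)=0$ and
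$$|j''(u)|\le\big((1-u)^{-2}+(1+u)^{-2}\big)\max_{v>0}v^3\varphi(v)<2.4.$$

Take $\theta=\gamma^{1/4}$ and $a=\theta\bar\kappa$. Then $J(a)\ge aj(0)(1-\theta^2)$, $aj(0)\ge0.68\,\theta$ and $a\ge\theta$. Dividing (6) by $a$ gives
$$(1+\gamma^{3/4})L\ge j(0)\big(1-\sqrt\gamma-1.5(R+8)\gamma^{3/4}\big).$$
Finally, $(R+8)\gamma^{1/4}$ is bounded and $\kappa_1\le\kappa$.

(b) On $[-R,R]$, take
$$\rho(\eta)=s\int_\eta^Re^{-s(u-\eta)}\varphi(u)\,du.$$
Then $\rho-\rho'/s=\varphi$, and
$$\mu:=\mathbb E\chi(\eta_1)=\int_{-R}^R\varphi(u)\big(1-e^{-s(u+R)}\big)du\longrightarrow1\qquad(R\to\infty).$$
Fix $R$ with $\mu\ge1/2$ and $\alpha(1-\mu)\le1/8$. Lemma 4 gives $\mathbb E[\chi(\eta_1)(D_1-\alpha)]\le1/8$.

Fix $\theta>0$ with $(2+8\gamma)\bar\Phi(\theta)<1/2$, and put $a=\theta\kappa_1$. As $N\to\infty$, $J(a)\to1-2\bar\Phi(\theta)$, so the right side of (3) is eventually at least $1/2$. Averaging (3) with weight $\chi$ yields
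$$(\theta g\sqrt N+\alpha+Q)\,(\max\chi)\,L\ge1/8.$$
The bounded function $\chi$ does not depend on $N$. ∎

### E. The score protocol

Lemma 3 suggests tracking the shocks in the movers' favour, with a barrier near zero and a threshold near one. Contracts cannot see these shocks, so we ask the agents for quotes and choose payments that make them truthful. In this subsection $F=Q=0$.

#### 1) Floors

Let $c_t=1$ for even $t$ and $c_t=1+\alpha$ for odd $t$, so that $C_t=c_tx$. Put $X_t=c_t-Z_t$. For $t=N-1,\dots,0$, define
$$G_t=\{X_k\ge b_k\text{ for all }t<k<N\},\qquad H_t(b)=\mathbb E\big[X_t\mathbf 1_{G_t}\mathbf 1_{X_t<b}\big],$$
and let the *floor* $b_t$ be the root of $H_t$. With $p_N=v_N=0$, set
$$p_t=\mathbb P(X_k<b_k\text{ for some }t\le k<N),\qquad v_t=\alpha p_{t+1}-v_{t+1}.$$

**Lemma 5.** *For $t<N$, the root $b_t$ exists, is unique and is positive. The function $H_t$ is negative below $b_t$ and strictly increasing above it. Moreover, $0\le v_t\le\alpha$, with $v_t>0$ for $t\le N-2$, and*
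$$\mathbb E[X_t\mathbf 1_{G_t^c}]=-\epsilon_tv_t.\tag{7}$$

*Proof.* Use downward induction. The vector $(X_0,\dots,X_{N-1})$ has an everywhere positive density. Hence $p_{t+1}>p_{t+2}>\dots>p_N=0$. The claims about $v_t=\alpha(p_{t+1}-p_{t+2}+\cdots)$ follow.

For $t=N-1$, both sides of (7) vanish. For smaller $t$, write
$$X_t=X_{t+1}-g_{t+1}\eta_{t+1}-\epsilon_t\alpha.$$
The shock $\eta_{t+1}$ is independent of $G_t$. The event $G_t^c$ has probability $p_{t+1}$, and it is the disjoint union of $G_{t+1}^c$ and $G_{t+1}\cap\{X_{t+1}<b_{t+1}\}$. Therefore
$$\mathbb E[X_t\mathbf 1_{G_t^c}]=-\epsilon_{t+1}v_{t+1}+H_{t+1}(b_{t+1})-\epsilon_t\alpha p_{t+1}=-\epsilon_tv_t.$$
Finally, $H_t(-\infty)=0$, the derivative $H_t'(b)$ has the sign of $b$, and $H_t(\infty)=c_t+\epsilon_tv_t\ge1$. ∎

#### 2) Payments

Write $\lambda_t=\alpha/s_t^2$, and let $\vee$ denote the maximum. Define $\hat V_0\equiv v_0$ and
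$$\hat V_t(z)=v_t+\frac1{\lambda_t}\int_{b_t}^{z\vee b_t}e^{\epsilon_t(z-u)/\lambda_t}H_t(u)\,du\qquad(0<t<N),$$
$$\hat V_N(z)=c_N\big|e^{\epsilon_N(z-c_N)^+/\lambda_N}-1\big|.$$
For $t<N$, define
$$\Psi_t(\omega)=\alpha\,\mathbb P\big(G_t^c\cup\{X_t<\omega\}\big)-\mathbb E\,\hat V_{t+1}(\omega+X_{t+1}-X_t),$$
$$\pi_t(z)=\hat V_t(z)-\Psi_t(z\vee b_t).$$
These functions depend only on $\alpha$ and the $s_t$. They are continuous and grow at most exponentially, so all expectations below are finite.

#### 3) Rules

If either agent stays out, nothing is transferred. Otherwise the *score protocol* runs as follows.

1. At move $t$, the mover quotes a log price $r_t\in\mathbb R$.
2. The score starts at $z_0=b_0$ and is updated by
$$z_t=(z_{t-1}\vee b_{t-1})+\epsilon_t\lambda_t\big(r_t-r_{t-1}-s_t^2/2\big).$$
3. For $t<N$, the mover is credited $e^{-r_t}\pi_t(z_t)$ Token$_b$ at the other agent's expense. The amount may be negative.
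4. The swap executes if $z_N>c_N$. Alice then delivers her unit for $c_Ne^{-r^*}$ Token$_b$, where $r^*$ is the final quote that would have made $z_N=c_N$.

High quotes by the buyer of Token$_b$ and low quotes by its seller raise the score. An agent who shades a quote therefore puts the swap at risk.

**Theorem 2.** *Let $N\ge3$. At every initial price, the score protocol has an equilibrium in which both agents join and quote $r_t=\ell_t$. Every subgame-perfect equilibrium has the same outcome almost surely, and*
$$1-\mathit{SR}\le\operatorname{erf}\Big(\frac{1+3g}{\sqrt2\,\kappa}\Big).$$

*Proof.* Let $z(r)$ be the score that a quote $r$ produces at move $t$. We show by downward induction that the mover's value, excluding earlier payments, is $\hat V_t(z(\ell))$, and that truth is the only optimal quote when $t<N$.

*Last move.* Execution is worth $\epsilon_Nc_N(e^{\ell-r^*}-1)$ to the mover. Since $z(\ell)-c_N=\epsilon_N\lambda_N(\ell-r^*)$, this is positive exactly when $z(\ell)>c_N$. The value is thus $\hat V_N(z(\ell))$, and ties have probability zero.

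*Earlier moves.* Suppose the mover at $t<N$ quotes $r$ when the log price is $\ell$. Put
$$\omega=(z(r)\vee b_t)-\epsilon_t\lambda_{t+1}(\ell-r).$$
Later quotes are truthful, and
$$\epsilon_k\lambda_k(\ell_k-\ell_{k-1}-s_k^2/2)=g_k\eta_k-\epsilon_k\alpha=X_k-X_{k-1}.$$
So $z_{t+1}=\omega+X_{t+1}-X_t$. Iterating the score update gives
$$z_N-c_N=\max\Big(\omega-X_t,\ \max_{t<k<N}(b_k-X_k)\Big).\tag{8}$$
The swap therefore executes on the event $G_t^c\cup\{X_t<\omega\}$. As the utilities sum to $\alpha x$, the mover's utility, excluding earlier payments, is
$$U(\ell,r)=e^{\ell-r}\pi_t(z(r))+\Psi_t(\omega).$$
In particular, $U(r,r)=\hat V_t(z(r))$.

The proof of (1) uses optimality only at later moves. With (7), it gives
$$\mathcal D_tU(\ell,r)=\mathbb E_t[xX_t]=-\epsilon_tv_t+H_t(\omega).$$
Direct differentiation gives $\mathcal D_t\hat V_t(z(\ell))=-\epsilon_tv_t+H_t(z(\ell)\vee b_t)$. This includes $t=0$, where $z\equiv b_0$. Fix $r$ and let
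$$\Gamma(\ell)=e^{-\ell}\big(\hat V_t(z(\ell))-U(\ell,r)\big).$$
Then $\Gamma(r)=0$ and
$$\epsilon_t\Gamma'(\ell)=e^{-\ell}\big(H_t(z(\ell)\vee b_t)-H_t(\omega)\big).$$
If $\epsilon_t(\ell-r)>0$, then $\omega<z(\ell)\vee b_t$, and the right side is positive by Lemma 5. If $\epsilon_t(\ell-r)<0$, then $\omega>z(\ell)\vee b_t$, and it is negative. Hence $\Gamma(\ell)>0$ for $\ell\ne r$. Every false quote is strictly worse than the truth, which completes the induction.

*Entry.* Alice gets $v_0>0$ by joining. At move 0 we have $e^{\ell-r}\pi_0(b_0)+\Psi_0(\omega)\le v_0$ for all $r$. As $r\to-\infty$, $\omega\to-\infty$ and $\Psi_0(\omega)$ stays bounded, so $\pi_0(b_0)\le0$. The first payment thus goes to Bob. He gets at least $\hat V_1\ge v_1>0$ by joining.

*Failure rate.* Let $S_k=1+\alpha-Z_{N-k}$. This random walk starts at $1+\alpha$, and its Gaussian steps have standard deviations at most $g$. By (8) with $t=0$ and $\omega=b_0$, failure requires $X_t\ge b_t>0$ for all $t<N$. It therefore requires $S_k>0$ for all $k\le N$.

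Let $d_k^2$ be the variance of $S_N-S_k$. Put $\psi_k(u)=\operatorname{erf}(u/(\sqrt2d_k))$ for $k<N$, and $\psi_N=\operatorname{sign}$. Then $\psi_k(S_k+2g)$ is a martingale. Stop it when $S_k\le0$ for the first time. If this never happens, its final value is 1.

Condition on the past and on stopping at step $k$. The undershoot $-S_k$ has density on $[0,\infty)$ proportional to $\exp(-(u+S_{k-1})^2/(2g_{N-k+1}^2))$, with $S_{k-1}>0$. Its ratio to the density of $g|\xi|$ is decreasing, so the undershoot is stochastically at most $g|\xi|$. Each $\psi_k$ is odd, nondecreasing, and concave on $[0,\infty)$. The stopped value therefore has conditional mean at least
$$\mathbb E\,\psi_k\big(g(2-|\xi|)\big)\ge\psi_k(g)\Big(\mathbb P(|\xi|\le1)-\mathbb E\big[|\xi|\mathbf 1_{|\xi|>2}\big]\Big)>0.$$
Optional stopping gives $1-\mathit{SR}\le\psi_0(1+\alpha+2g)$. Since $d_0=\kappa$ and $\alpha\le g$, the bound follows. ∎

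**Corollary 1.** *Assume equal spacing, $F=0$ and $N\ge3$. Let $\mathit{SR}^*$ be the supremum of the success rate over all protocols and equilibria. For $g+Q\le1$,*
$$1-\mathit{SR}^*=\big(1+O(\sqrt{g+Q})\big)\operatorname{erf}\Big(\frac{\sigma\sqrt\tau}{\alpha\sqrt{2N}}\Big),$$
*with an absolute implied constant. For any fixed $\alpha,s,Q$, we have $1-\mathit{SR}^*=\Theta(N^{-1/2})$ as $N\to\infty$. As $g$, $Q$ and $f$ tend to zero, the least $N$ allowing failure rate $f$ is $(1+o(1))\,2/(\pi g^2f^2)$.*

*Proof.* Here $\gamma=g+Q$. Combine Theorems 1 and 2. Use $\operatorname{erf}((1+3g)u)\le(1+3g)\operatorname{erf}(u)$ for $u\ge0$, and $\operatorname{erf}(u)\sim2u/\sqrt\pi$ as $u\to0$. ∎

**Table II. Best success rate in the limit $g,Q\to0$.**

| $Ng^2$ | 0.25 | 1 | 4 | 25 | 100 | 6400 |
|---|---|---|---|---|---|---|
| $\mathit{SR}^*$ | 4.6% | 31.7% | 61.7% | 84.1% | 92.0% | 99.0% |

## IV. Model extension

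### A. Bounded deposits

The score protocol assumes that all side payments can be collected. This assumption can be removed at an arbitrarily small cost in success rate.

**Proposition 1.** *Fix the initial price and $N\ge3$. There are protocols with $F=Q=0$ and finitely many transcripts, hence with bounded transfers, whose equilibrium success rates are arbitrarily close to that of the score protocol.*

*Proof.* Fix $r_0=\ell_0$, so that move 0 is a choice to join or stay out. Treat move $N$ as a choice to execute or not. We make moves $1,\dots,N-1$ finite in that order, keeping two properties:

- Alice strictly prefers to join.
- At each transcript of a treated move, different actions give the mover different utility functions of $\ell$.

These utility functions are Gaussian convolutions and hence real-analytic. So the best action at a treated move is unique for almost every $\ell$.

Suppose the moves before $t$ have been treated. Only finitely many transcripts precede move $t$. Restrict $r_t$ to a finite grid in $[-n,n]$ that contains 0. Play after move $t$ is unchanged. The function $U(\ell,r)$ is continuous and has the unique maximizer $r=\ell$. By compactness, the grid can be so fine that every best grid quote lies within $1/n$ of $\ell$ whenever $|\ell|\le n$.

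As $n\to\infty$, the mover's value and the success probability converge pointwise to their unrestricted versions. The value lies between $U(\ell,0)$ and $U(\ell,\ell)$, which grow at most exponentially. By dominated convergence, the success probability and both utilities after move $t-1$ converge. For almost every $\ell$, the best action at move $t-1$ is then eventually unchanged. Repeating this argument carries the convergence back to move 0.

Both properties persist for large $n$. The second also holds at move $t$, because a quote $r$ is strictly best when $\ell=r$. Each of the $N-1$ restrictions can thus change the success rate as little as we wish. ∎

For even $N$, such a protocol has a direct two-chain form without an Oracle. Alice locks her Token$_a$ in an ordinary HTLC. At their first moves, both agents deposit enough Token$_b$ in a contract on the other chain. That contract records the quotes, treats silence as a default quote, and settles the side payments. Alice executes the swap at move $N$ by revealing her secret to it.

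### B. Repeated HTLC attempts

A simpler use of extra rounds is to try again. In one *attempt*, Alice locks or declines, Bob locks any amount of Token$_b$ or declines, and Alice reveals or declines. These moves are $\tau$ apart. The agents make up to $n$ attempts and stop at the first success.

**Proposition 2.** *Consider an equilibrium in which each agent's expected utility at the start of an attempt depends only on the number of attempts left. Then $\mathit{SR}\le n\,e^{-1/(4g^2)}$.*

*Proof.* Fix an attempt, and let $o^{\mathcal A},o^{\mathcal B}\ge0$ be the continuation values if it fails. Net of these constants, the utilities are $yP-(1+o^{\mathcal A})x$ and $(1+\alpha-o^{\mathcal B})x-yP$. After rescaling, this is a game with $N=2$ and premium
$$\frac{\alpha-o^{\mathcal A}-o^{\mathcal B}}{1+o^{\mathcal A}}\in[0,\alpha].$$
Alice's net value $V_0$ is a nonnegative constant. Lemma 1, whose proof with $q=x$ also covers a zero premium, gives $\mathbb E[x(1-Z_0)]=-V_0\le0$. Here $Z_0$ is a centred Gaussian with variance at most $2g^2$.

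If the attempt succeeds with probability $p>0$, then $\mathbb E[Z_0\mid x=1]\ge1$. For $\theta>0$, Jensen's inequality gives $pe^\theta\le\mathbb Ee^{\theta Z_0}\le e^{\theta^2g^2}$. Take $\theta=1/(2g^2)$ and sum over the attempts. ∎

At $g=0.1$, such an equilibrium needs more than $10^{10}$ attempts to reach a success rate of one half. By Theorem 2, the score protocol reaches it with $N=372$.

### C. Transaction fees

Assume equal spacing and $Q=0$. Each move after the first two costs $\delta>0$, and the protocol decides who pays. It may finish at a move $\nu\in\{1,\dots,N\}$ determined by the transcript so far. Thus $w^{\mathcal A}+w^{\mathcal B}=\delta(\nu-1)$, and we take $F=\delta N$. The quantity $\alpha L$ is the expected sum of fees and forgone premium. Put
$$\Lambda=(9\delta\sigma^2\tau/4)^{1/3}.$$

**Proposition 3.** *(a) If $\Lambda\le\alpha$, every equilibrium has $\alpha L\ge(1-K\sqrt\gamma)\Lambda$, where $\gamma=(\alpha+\delta N)/s$ and $K$ is absolute.*

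*(b) If $2\Lambda\le\alpha\le s/10$, some protocol with $\gamma\le2g$ has an equilibrium with $\alpha L\le1.25(1+2g)\Lambda$.*

*Proof.* (a) We may assume $\gamma\le1/16$. Follow the proof of Lemma 3, but stop $Y$ at zero or at move $\nu$, whichever comes first. Call its stopped value $Y_*$. Paths that reach zero by move $\nu$ contribute at most $4\gamma$ to $\mathbb E_1\Xi$, as before. On the other paths, the increments of $Y$ after move $\nu$ have mean zero given the outcome. Hence
$$\mathbb E_1\Xi\le\mathbb E_1\big[(Y_*-1)^+-(\delta/\alpha)(\nu-1)Y_*\big]+4\gamma.$$
Optional stopping of the linear and cubic Brownian martingales gives
$$\mathbb E_1Y_*=a,\qquad\mathbb E_1\big[Y_*^3-3g^2(\nu-1)Y_*\big]=a^3.$$
Put $k=\delta/(3\alpha g^2)=\frac4{27}(\Lambda/\alpha)^3$. The inequality of arithmetic and geometric means gives $1+ku^3\ge(\Lambda/\alpha)u$ for $u\ge0$. Since $\Lambda\le\alpha$, it follows that $(u-1)^+-ku^3\le(1-\Lambda/\alpha)u$. Therefore
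$$\mathbb E_1\Xi\le a-a\Lambda/\alpha+ka^3+4\gamma.$$
Take $\theta=\gamma^{1/4}$ and $a=\theta\alpha/\Lambda\ge\theta$. Combine the last bound with (5), and average as in (6). This yields
$$(a+\gamma)L\ge\theta-\theta^3-(R+8)\gamma,$$
which proves (a).

(b) Let $u=(\delta s^2/(2\pi))^{1/3}$, so that $3u=(6/\pi)^{1/3}\Lambda<1.25\Lambda$. Run the score protocol with $N=\lceil u/\delta\rceil$. The hypotheses give $N\ge3$ and $\delta N\le\alpha$. If both agents join, charge them the fees $\delta(N-1)\le u$ in the ratio $v_0:v_1$. Constant charges do not affect the quotes.

The random walk bound of Theorem 2, applied to the last $N-1$ shocks, gives
$$v_0+v_1=\alpha p_1\ge\alpha-2u(1+3g)\sqrt{N/(N-1)}\ge\alpha-3.2u>u.$$
So both agents still join. By Theorem 2,
$$\alpha L\le(1+3g)\,s\sqrt{2/(\pi N)}+u\le3(1+2g)u.$$
∎

## V. Discussion

### A. Interpretation of findings

**Collateral cannot replace rounds when premiums are small.** If $g$ and $Q$ tend to zero and $N=o(1/g^2)$, every fee-free protocol has success rate tending to zero. This holds with unlimited Token$_b$ collateral, with Token$_a$ collateral many times larger than a typical price move, and with an Oracle for both chains.

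**Simultaneous deposits matter.** The collateral game of [1] lies outside our bound because a trusted contract charges both agents at the same instant. With deposits one confirmation apart and no discounting, Theorem 1 applies to it. Replacing its Oracle is therefore only part of the task of making it trustless.

**Some failure pays for incentives.** By (1), the delivery of Token$_a$ must be supported by correlation between the realized surplus and the shocks in the movers' favour. The score protocol lets one final decision supply this correlation for all rounds. When $g$ and $Q$ are small and $Ng^2$ is large, the least forgone surplus is about $\sigma\sqrt{2\tau/(\pi N)}$, whatever the premium.

### B. Limitations and future work

The leading constant is determined only as $g$ and $Q$ tend to zero. For large premiums, such as the default values in [1], we determine only the order in $N$.

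The lower bounds do not cover simultaneous or hidden moves, price oracles, or equilibria that break ties using past prices. Costs are denominated in Token$_a$, so burning Token$_b$ and discounting locked Token$_b$ are also outside the model.

The score protocol needs programmable contracts, a Token$_b$ deposit from Alice, and knowledge of $\alpha$ and $\sigma$. Its side payments remain due if the swap fails. Proposition 1 gives no explicit deposit size, and we give no cryptographic security proof for the two-chain form. The optimal rate under a fixed deposit budget, and under privately known premiums, remains open.

## VI. Conclusion

For turn-based swaps between risk-neutral agents under backward induction, we determined the order of the least failure rate in the number of rounds. When the premium is small relative to volatility and numéraire collateral is small, we determined its leading term: it is $\operatorname{erf}\big(\sigma\sqrt\tau/(\alpha\sqrt{2N})\big)$. A running score of alternating price quotes attains it.
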